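\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\eps}{\varepsilon}

\title{A Polynomial-Time Approximation Scheme\\ for Minimizing Switch-Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $k$ be the minimum number of switches of a Boolean function over all variable orders. It is shown that, for every fixed $\eps>0$, a switch-list with at most $(1+\eps)k$ switches can be computed in time polynomial in $k$ and the input size. This holds for every input language with polynomial-time evaluation, conditioning and equivalence testing, e.g.~OBDDs, Horn formulas and switch-lists themselves. It also holds for the disjunction or conjunction of two switch-lists with different orders, so the size of the result is the only obstacle to these transformations.
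\end{abstract}

\section{Introduction}

A switch-list~\cite{CepekH17} describes a Boolean function by the positions at which its lexicographically sorted truth table changes value. Equivalently, it lists the intervals formed by the models~\cite{SchieberGZ05}. \v{C}epek and Chrom\'y~\cite{CepekC20} showed that this language supports the queries and most of the transformations of the knowledge compilation map~\cite{DarwicheM02}. To benefit from this, one needs a compiler, see also~\cite{Cepek22}. Mengel~\cite{Mengel22} proved that a single disjunction or conjunction can force exponentially many switches in every variable order, which is a barrier for bottom-up compilation. He then asked for classes of functions whose small switch-lists can be found efficiently.

The difficulty lies in the choice of the variable order. \v{C}epek, Kronus and Ku\v{c}era~\cite{CepekKK08} showed that recognizing functions representable by one interval is coNP-hard for general DNFs and polynomial for tractable classes of DNFs. For such classes, \v{C}epek and Hu\v{s}ek~\cite{CepekH17} compute a shortest switch-list in polynomial time, provided that the number of switches is bounded by a constant. For an unbounded number, experience with OBDDs is discouraging: their minimum size over all orders cannot be approximated within any constant factor in polynomial time unless $\mathrm{P}=\mathrm{NP}$~\cite{Sieling02}.

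It is shown here that switch-lists behave very differently. Let $f$ be a non-constant function in $n$ variables that has $k$ switches in its best order, and let $0<\eps\le 1/2$. Assume that one can evaluate $f$ and test whether a restriction of $f$ depends on a given variable. Then an order with at most $(1+\eps)k$ switches is found deterministically in time
\[(n+k)^{O(\eps^{-1}\log \eps^{-1})}.\]
The tests are available in every language with efficient evaluation, conditioning and equivalence testing. For all these languages, this answers Mengel's question: whenever a small switch-list exists, an almost smallest one can be computed efficiently. In particular, minimizing a given switch-list has a polynomial-time approximation scheme, and two switch-lists can be disjoined or conjoined in time polynomial in the input and the optimal output.

The proof first sorts the variables by influence, which is optimal up to a polynomial factor. The order is then improved by a dynamic program that does not remember which variables it has placed. It passes to coarser and coarser versions of $f$, and of the variables that have been averaged out it only remembers how many are placed. This can overestimate the number of switches, and the main work is to bound the error by $\eps k$ with polynomially many states. Some standard ideas are used on the way: Lawler's greedy rule from scheduling~\cite{Lawler73}, influence as a criterion for building decision trees, see e.g.~\cite{BlancLT20}, a bound of Frankl on multiply intersecting families~\cite{Frankl91}, and the shifting technique~\cite{Baker94,HochbaumM85}.

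\section{Preliminaries}

The variables are $V=[n]=\{1,\ldots,n\}$. An assignment, or \emph{point}, is identified with the set of variables that it maps to $1$. Symmetric difference is written $\sd$, and logarithms are binary. For $F\subseteq V$, the \emph{$F$-block} of a point $x$ is $\{x\sd S\mid S\subseteq F\}$. The \emph{density} of a block is the fraction of its points that are models of $f$. A block is \emph{constant} if $f$ is constant on it.

An \emph{order} is a permutation $\sigma$ of $V$, where $\sigma(1)$ is the least significant variable. Let $T_t:=\{\sigma(1),\ldots,\sigma(t)\}$. The point $x$ is identified with the number $\sum_{\sigma(t)\in x}2^{t-1}$, so the $T_t$-blocks are intervals. A number $z\in\{1,\ldots,2^n-1\}$ is called a \emph{boundary} and is thought of as separating $z-1$ from $z$. Its \emph{level} is the least $\tau$ with $\sigma(\tau)\in z$. Thus $z-1=z\sd T_\tau$, and $z$ separates the two halves of its $T_\tau$-block. It is a \emph{switch} of a function $g$ if $g(z-1)\ne g(z)$. The \emph{switch-list} of $f$ consists of $\sigma$, the value $f(\emptyset)$ and the switches of $f$.

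Throughout, $f$ is non-constant and $k$ is its minimum number of switches over all orders. The function is accessed by \emph{value queries} and by \emph{dependence queries}, which ask if $f$ depends on a given variable on a given block.

The \emph{influence} $I_j$ is the number of pairs $\{x,x\sd\{j\}\}$ on which $f$ takes both values. An optimal order has at most $k$ non-constant $T_t$-blocks for each $t$, so it satisfies
\begin{equation}\label{eq:inf}
I_{\sigma(t)}\le k2^{t-1}.
\end{equation}

The following is a weak form of Frankl's bound, see~\cite{Frankl91}. A proof is included for completeness.

\begin{observation}\label{obs:three}
If a family contains at least a fraction $\delta>0$ of the subsets of a finite set $W$, then it has three members, not necessarily distinct, whose union misses at most $\frac32\log(1/\delta)$ elements of $W$.
\end{observation}
\begin{proof}
Consider three families of densities $a,b,c$ such that every union of one member from each misses at least $t$ elements. It suffices to show $abc\le 4^{-t}$. This is clear if $t=0$ or $W=\emptyset$. Otherwise, close the families under subsets and fix $w\in W$. Let $a_0\ge a_1$ be the densities of the first family among the sets without and with $w$, and likewise for the others. By induction on $|W|$, one has $P:=4^ta_0b_0c_0\le 4$, and each of $a_1b_0c_0$, $a_0b_1c_0$, $a_0b_0c_1$ is at most $4^{-t}$. If $P\le1$, the claim follows. Otherwise, $4^tabc\le P(1+1/P)^3/8$. This expression is convex in $P$ and at most $1$ for both $P=1$ and $P=4$.
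\end{proof}

\section{The Proof}

\subsection{Sorting by influence}

\begin{proposition}\label{prop:first}
The influences can be computed in time polynomial in $n$ and~$k$. If the variables are renamed such that $I_1\le\cdots\le I_n$, then the total number $M$ of non-constant $[\ell]$-blocks, $\ell\in[n]$, satisfies $k\le M\le 2kn^2$, and these blocks can be listed in polynomial time.
\end{proposition}
\begin{proof}
Let $\sigma$ be optimal. For $j\notin T$, let $e(j,T)$ be the number of $(T\cup\{j\})$-blocks on which $f$ depends on $j$. These blocks can be listed with polynomial delay by backtracking with dependence queries.

Start with $T=\emptyset$ and repeatedly add a variable $j$ minimizing $e(j,T)$. The minimum is at most $k$. Indeed, if $j=\sigma(t)$ is the first variable of $\sigma$ outside $T$, then $T_t\subseteq T\cup\{j\}$, so each counted block contains a non-constant $T_t$-block. Hence a minimizer is found in polynomial time by running the enumerations in parallel.

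For any order with prefixes $T'_t$, a non-constant $T'_t$-block contains, for some $i\le t$, a $T'_i$-block on which $f$ depends on the $i$th variable. So the greedy order has at most $kn^2$ such blocks in total. They can be listed top-down, and their constant halves partition all points. Comparing these halves pairwise gives the influences.

Now sort the variables and fix $j$. Let $t\ge0$ be minimal with $I_j\le k2^t$. By~(\ref{eq:inf}), $T_t\subseteq[j-1]$. Among the $(T_t\cup\{j\})$-blocks on which $f$ depends on $j$, at most $k$ contain a non-constant $T_t$-block, and each of the others contributes $2^t$ to~$I_j$. So $e(j,[j-1])\le e(j,T_t)\le 2k$, and $M\le 2kn^2$ follows as before. Finally, $k\le M$ because every switch in the sorted order halves its own non-constant block.
\end{proof}

From now on the variables are sorted by influence, and no further queries are made. Let $N=2^h$ be the least power of two that is at least $32nM$. Fix $\eps$ with $1/N\le\eps\le1/2$.

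A \emph{landmark} is a set $x\setminus[\ell]$ where the $[\ell]$-block of $x$ is non-constant. The \emph{generators} are the landmarks, the sets $[\ell]$ for $0\le\ell\le n$, and the subsets of $V$ that lie in an interval of $5h$ consecutive integers. The \emph{complexity} of a subset of $V$ is the least number of occurrences of generators in an expression for it using $\cup$, $\cap$ and $\setminus$. There are $N^{O(1)}$ generators, so the sets of complexity at most $\kappa$ can be listed in time $N^{O(\kappa)}$.

\subsection{The dynamic program}

Let $\gamma=\frac14+\frac{m}{4N}$ for some $m\in[N]$. For $F\subseteq V$, define $g_F(x):=1$ if the $F$-block of $x$ has density greater than $\gamma$, and $g_F(x):=0$ otherwise. In particular, $g_\emptyset=f$.

Proposition~\ref{prop:first} partitions the points into $M+1$ constant blocks. Each projects to an interval in the sorted order of $V\setminus F$. So $g_F$, as a function on $V\setminus F$, has at most $2(M+1)$ switches in that order, and they are easily computed. An interval is a disjoint union of at most $2n$ blocks. Thus all points can be partitioned into polynomially many blocks on which $g_F$ is constant. The counts below are obtained in polynomial time by intersecting such blocks.

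Let $\mathcal S$ be a family of subsets of $V$. An order \emph{fits} the tuple $(F,a,A,b,B)$ if $T_a\cup F=A$ and $T_b\cup F=B$. The tuple is a \emph{state} if $F,A,B\in\mathcal S$, $0\le a<b\le n$, and some order fits it. The last condition says that $F\subseteq A\subseteq B$, $|A\setminus F|\le a$, $|B\setminus A|\le b-a$ and $|B|\ge b$. The \emph{value} of a state is the minimum given by the following rules, or $\infty$ if none applies.
\begin{description}
\item[Count.] If $b=a+1$, take the number of switches of $g_F$ of level $b$ in a fitting order.
\item[Split.] Take the sum of the values of two states of the form $(F,a,A,m,C)$ and $(F,m,C,b,B)$.
\item[Coarsen.] For $F'\supsetneq F$, take the value of the state $(F',a,A\cup F',b,B\cup F')$. Add the number of pairs $(z,y)$ such that, in a fitting order, $z$ is a boundary with level in $(a,b]$, $y\in\{z-1,z\}$ and $g_F(y)\ne g_{F'}(y)$.
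\end{description}
The counts do not depend on the fitting order. Indeed, $z$ has its level in $(a,b]$ if and only if it is all zero on $T_a$ but not on $T_b$, and the same holds for $z-1$ with ones. The functions involved ignore $F$, and the state determines $T_a\setminus F$, $T_b\setminus F$, $|F\setminus T_a|$ and $|F\setminus T_b|$. All values can therefore be computed in time polynomial in $N$ and $|\mathcal S|$.

For the analysis, consider an order $\sigma$ and a chain $\emptyset=U_0\subsetneq\cdots\subsetneq U_n=V$, and write $G_i:=g_{U_i}$. Suppose that each level $\tau$ has a list $\Sigma_\tau=(i_0,\ldots,i_m)$ with $0=i_0<\cdots<i_m\le n$. The \emph{price} of a boundary $z$ of level $\tau$ is the number of changes in the sequence
\[G_{i_0}(z-1),\ldots,G_{i_m}(z-1),\,G_{i_m}(z),\ldots,G_{i_0}(z).\]
The lists are \emph{admissible} if $\mathcal S$ contains all $U_i$, and contains $T_\tau\cup U_i$ whenever $1\le \tau<n$ and $i$ is at least the last entry of the longest common prefix of $\Sigma_\tau$ and $\Sigma_{\tau+1}$.

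\begin{proposition}\label{prop:dp}
Let $v$ be the value of $(\emptyset,0,\emptyset,n,V)$. If $v$ is finite, then the dynamic program yields an order in which $f$ has at most $v$ switches. For any admissible lists, $v$ is at most the total price of all boundaries.
\end{proposition}
\begin{proof}
For each state of finite value, a placement of $B\setminus A$ at distinct positions in $(a,b]$ is constructed with the following property: in every fitting order that agrees with it, the value bounds the number of switches of $g_F$ with level in $(a,b]$. For Count, this is immediate. For Split, combine the two placements; a fitting order that agrees with both fits both smaller states. For Coarsen, put the variables of $(B\setminus A)\cap F'$ at arbitrary unused positions in $(a,b]$. This works because a switch of $g_F$ is a switch of $g_{F'}$ or occurs in a counted pair. For $(\emptyset,0,\emptyset,n,V)$, the placement is the required order.

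For the second claim, consider a state $(U_i,a,T_a\cup U_i,b,T_b\cup U_i)$ such that the lists of the levels in $(a,b]$ share a prefix ending in $i$. Split it at every $\tau\in(a,b)$ for which the longest common prefix of $\Sigma_\tau$ and $\Sigma_{\tau+1}$ ends in $i$. If a piece is a single level whose list ends in $i$, apply Count. In any other piece all lists have the same next entry $i'$, so coarsen to $U_{i'}$ and continue recursively. Starting from $(\emptyset,0,\emptyset,n,V)$, admissibility ensures that all occurring sets are in $\mathcal S$. Each boundary contributes exactly its price.
\end{proof}

It remains to construct a small family $\mathcal S$ that has admissible lists of total price close to $k$.

\subsection{The structure of an optimal order}

Fix an optimal order $\sigma$. Its $T_t$-blocks, $0\le t\le n$, have at most $kn<N$ densities other than $0$ and $1$. So one of the $N$ choices of $\gamma$ has distance at least $1/(8N)$ from all their densities. Fix this $\gamma$ and let
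\[g_t:=g_{T_t},\qquad J_t:=\{j\in V\mid I_j\le 2^t/N^2\},\qquad F_t:=T_t\cup J_t.\]
Changing a variable $j\notin T_t$ changes the density of a $T_t$-block by at most $I_j/2^t$. Hence \emph{$g_t$ does not depend on the variables in $F_t$}. By~(\ref{eq:inf}) and the sorting, $I_j\le k2^{j-1}$. So $J_t$ is an initial segment of $V$ containing all $j\le t-3h$. Let $\theta(j)$ be the least integer $t\ge0$ with $j\in J_t$.

A $T_t$-block, $t\ge 1$, is \emph{mixed} if $g_{t-1}$ takes different values on its halves. On every other $T_t$-block, $g_t=g_{t-1}$. The \emph{time} $t$ is \emph{active} if there is a mixed $T_t$-block.

\begin{observation}\label{obs:active}
Let $t$ be active. Then $\sigma(t)\notin F_{t-1}$ and $|F_{t-1}\setminus T_t|\le\log k$. Moreover, $F_{t-1}$ has complexity $O(1)$, and so does $y\setminus(F_{t-1}\cup T_t)$ for every $y$ in a mixed $T_t$-block.
\end{observation}
\begin{proof}
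The function $g_{t-1}$ depends on $\sigma(t)$. Changing variables of $F_{t-1}\setminus T_t$ turns a mixed block into other mixed blocks, and there are at most $k$ of them. This proves the first two claims.

Let $Q$ be the mixed block of $y$ and put $\ell:=\min(n,t+h)$, $X:=T_t\setminus[\ell]$ and $Y:=y\setminus(T_t\cup[\ell])$. It is first shown that $X$ and $Y$ have complexity $O(1)$. If $\ell=n$, both are empty. Otherwise, all constant $[\ell]$-blocks meeting $Q$ have the same value. Indeed, two blocks with different values would be joined by $2^\ell$ disjoint paths that change only variables of $X$, while $\sum_{j\in X}I_j<k2^t<2^\ell$ by~(\ref{eq:inf}). Since $Q$ is mixed, $f$ takes each value on more than $1/8$ of $Q$. So $Y\cup S$ is a landmark for more than $1/8$ of the sets $S\subseteq X$. Apply Observation~\ref{obs:three} to these sets and to their complements in $X$. It follows that $X\cup Y$ and $Y$, and hence $X$, have complexity $O(1)$.

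All subsets of $[\ell]\setminus J_{t-1}$ are generators. The set $F_{t-1}$ is the union of such a subset with $J_{t-1}$ and $X\setminus\{\sigma(t)\}$. The set $y\setminus(F_{t-1}\cup T_t)$ is the union of such a subset with $Y\setminus J_{t-1}$.
\end{proof}

The chain $U_0,\ldots,U_n$ is now built by adding one variable in each \emph{step} $1,\ldots,n$. Go through the consecutive pairs $t<t'$ in the sequence consisting of $0$, the active times, and $n+1$. For each pair, first add $\sigma(t)$ if $t>0$, and then add the missing elements of $F_{t'-1}$ in increasing order. Every set $U_i$ obtained in this phase satisfies $T_t\subseteq U_i\subseteq F_{t'-1}$. Since $g_t=g_{t'-1}$ does not depend on $F_{t'-1}$, it follows that $G_i=g_t$. By Observation~\ref{obs:active} and $F_n=V$, all $U_i$ have complexity $O(1)$. For active $t$, let $\iota(t)$ be the step that adds $\sigma(t)$, so $U_{\iota(t)-1}=F_{t-1}$.

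A point $y$ \emph{flips} at time $t$, or at step $\iota(t)$, if it is the first or last point of its $T_t$-block and $g_t(y)\ne g_{t-1}(y)$. Every mixed block has exactly one flip, and other blocks have none. Observation~\ref{obs:active} gives:
\begin{equation}\label{eq:flip}
\text{if $y$ flips at a step at most $i$, then $y\setminus U_i$ has complexity $O(1)$.}
\end{equation}
The flips \emph{of a boundary} $z$ of level $\tau$ are the flips of $z-1$ and of $z$ at times less than~$\tau$. Each flip belongs to at most one boundary. Call $z$ \emph{regular} if it has no flip, or if it has exactly one flip and is not a switch of $f$. In the second case the flip turns $z$ into a switch, so $z$ is a switch of $g_{\tau-1}$.

\begin{observation}\label{obs:irregular}
There are at most $k/2$ irregular boundaries, and together they have at most $3k/2$ flips.
\end{observation}
\begin{proof}
For $z$ of level $\tau$, let $\phi(z)$ be its number of flips. Let $s(z),m(z)\in\{0,1\}$ indicate if $z$ is a switch of $f$ and of $g_{\tau-1}$, respectively. Then $\xi(z):=s(z)+\phi(z)-m(z)$ is even and non-negative, and it is zero exactly for regular $z$. The sum of all $m(z)$ is the number of mixed blocks, which is at least the sum of all $\phi(z)$. So $\sum_z\xi(z)\le k$. For irregular $z$, one has $\xi(z)\ge2$ and $\phi(z)\le\xi(z)+1\le\frac32\xi(z)$.
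\end{proof}

\begin{observation}\label{obs:cross}
There are at most $3k\log k$ pairs $(z,j)$ such that $z$ is a switch of $g_{\theta(j)}$ whose level lies strictly between $\theta(j)$ and $\sigma^{-1}(j)$.
\end{observation}
\begin{proof}
Let $k_t$ be the number of switches of $g_t$. On each $T_t$-block, $g_t$ takes one of the values of $g_{t-1}$. So $k=k_0\ge k_1\ge\cdots\ge k_n$, with strict decrease only at active times. Fix $j=\sigma(p)$ with $\theta(j)<p$. The function $g_{\theta(j)}$ is the same on both halves of a $T_p$-block. Hence, if it is not constant on the block, it has $m\ge3$ switches between points of the block. Making it constant there saves at least $m-2\ge m/3$ switches. Thus $j$ occurs in at most $3(k_{\theta(j)}-k_p)$ pairs. When these bounds are summed, the decrease at an active time $t$ is counted only for $j\in J_{t-1}\setminus T_{t-1}$. By Observation~\ref{obs:active}, there are at most $\log k$ such $j$.
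\end{proof}

The \emph{right shells} of a boundary $z$ of level $\tau$ are the intervals $[z+2^{p-1},z+2^p)$ for $1\le p<\tau$. Its \emph{left shells} are the intervals $(z-2^p,z-2^{p-1}]$. Let $\alpha^+(z)$ and $\alpha^-(z)$ be the numbers of right and left shells that contain a switch of $f$. With $s(z)$ indicating again if $z$ is a switch of $f$, define the \emph{weight}
\[w(z):=s(z)+\max(\alpha^+(z)-1,0)+\max(\alpha^-(z)-1,0).\]

\begin{observation}\label{obs:weight}
The total weight of all boundaries is at most $3k$.
\end{observation}
\begin{proof}
Each right shell of $z$ that contains a switch, except the first, gives a block $[z,z+2^p)$ with switches in both halves. These blocks are distinct, and they are branching nodes in the binary trie of the $k$ switches. So there are fewer than $k$ of them. Left shells are symmetric.
\end{proof}

\subsection{Choosing the states and the lists}

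For a level $\tau$, let $t$ be the first active time that is at least $\tau$, or $n+1$ if there is none, and put $\tp(\tau):=|F_{t-1}|$. The steps up to $\tp(\tau)$ cover exactly the active times less than $\tau$, and $T_\tau\cup U_{\tp(\tau)}$ has complexity $O(1)$. Fix a sufficiently large absolute constant $\kappa_0$. Let $c(\tau)\le\tp(\tau)$ be the least $i$ for which $T_\tau\cup U_i$ has complexity at most $\kappa_0$.

\begin{observation}\label{obs:side}
Let $z,z'$ be boundaries of level $\tau$, possibly equal, that agree outside $U_{c(\tau)}$. Then the points $z$ and $z'-1$ do not both flip at steps at most $c(\tau)$.
\end{observation}
\begin{proof}
Suppose that they do, so $c:=c(\tau)\ge1$. By~(\ref{eq:flip}), the set $T_\tau\setminus U_c=(z\setminus U_c)\sd((z'-1)\setminus U_c)$ has complexity bounded independently of $\kappa_0$. The same then holds for $T_\tau\cup U_c$ and for $T_\tau\cup U_{c-1}$, which contradicts the minimality of $c$.
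\end{proof}

The next definition does not refer to $\sigma$; its form is explained by the proof of Proposition~\ref{prop:open}. Fix a constant $\kappa_1$ that is sufficiently large compared to $\kappa_0$, and put
\[\kappa:=\lceil\kappa_1\log(1/\eps)\rceil,\quad \delta:=\eps/h,\quad H:=\lceil4h+8/\eps\rceil+1,\quad L:=\lceil1/\eps\rceil.\]
A \emph{code} consists of sets $U,U',Y,K$ of complexity at most $\kappa$, a bit $\beta$, a number $0\le q\le h$, and a partial map $\rho\colon[q]\to[H]$ defined on at most $\frac32\log(1/\delta)$ arguments. Starting from $j_0:=0$, it generates variables $j_1<\cdots<j_q$ as follows.
\begin{itemize}
\item If $\rho(r)$ is undefined, $j_r$ is the least element of $K$ greater than $j_{r-1}$.
\item Otherwise, $j_r$ is the $\rho(r)$th smallest \emph{candidate}. Here a candidate is a variable $u\in U'\setminus U$ with $u>j_{r-1}$ such that $g_U(Y\sd S\sd\{u\})\ne\beta$ for more than half of the sets $S\subseteq\{j_1,\ldots,j_{r-1}\}$.
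\end{itemize}
Codes for which some $j_r$ does not exist are ignored. A set is \emph{simple} if it is contained in $\{j_1,\ldots,j_q\}$ for some code. In particular, every set of size at most $h$ and complexity at most $\kappa$ is simple. A union of two simple sets is called \emph{double}.

Let $\mathcal S$ consist of all sets obtained from a set of complexity at most $\kappa$ by removing at most $2L+1$ simple sets. The number of maps $\rho$ is $2^{O(\log^2h+\log^2(1/\eps))}$, which is $N^{O(\log(1/\eps))}$ because $\eps\ge1/N$. Each code is decoded in polynomial time and gives at most $N$ simple sets. So, given $\gamma$,
\begin{equation}\label{eq:size}
\mathcal S\text{ can be listed in time }N^{O(\eps^{-1}\log\eps^{-1})}.
\end{equation}

Write $R_\tau(i,i'):=U_{i'}\setminus(U_i\cup T_\tau)$. This set shrinks when $\tau$ or $i$ increases, or when $i'$ decreases. Let $d(\tau)\le c(\tau)$ be the least $i$ for which $R_\tau(i,c(\tau))$ is simple. If $d(\tau)>0$, then
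\begin{equation}\label{eq:W}
W_\tau:=R_\tau(d(\tau)-1,c(\tau))\quad\text{is not simple.}
\end{equation}
In this case step $d(\tau)$ adds a variable outside $T_\tau$, so no point flips at that step.

The lists are obtained from a stack that initially contains only $0$. For $\tau=1,\ldots,n$, first remove all entries greater than $d(\tau)$. Then, as long as $R_\tau(i,d(\tau))$ is not double for the top entry $i$, push the largest $i'$ for which $R_\tau(i,i')$ is double. Note that $i<i'<d(\tau)$. Call the resulting stack $S_\tau$ and number its positions $0,1,2,\ldots$ from the bottom.

Choose $\lambda\in\{0,\ldots,L-1\}$ uniformly at random. Let $\Sigma_\tau$ consist of $0$ and the entries of $S_\tau$ whose positions are congruent to $\lambda$ modulo $L$. All entries of $\Sigma_\tau$ are at most $d(\tau)$.

\begin{observation}\label{obs:adm}
The lists are admissible for every $\lambda$.
\end{observation}
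\begin{proof}
Fix $\tau<n$. Let $i_0$ be the last entry of $\Sigma_\tau$ that is not removed from the stack at time $\tau+1$. It belongs to the common prefix of $\Sigma_\tau$ and $\Sigma_{\tau+1}$. For consecutive entries $i,i'$ of $S_\tau$, the set $R_\tau(i,i')$ is double, since the corresponding set was double when $i'$ was pushed. If nothing is removed at time $\tau+1$, then $R_\tau(i_0,d(\tau))$ is therefore a union of $L$ double sets. Otherwise, the lowest removed entry exceeds $d(\tau+1)$ and is at most $L$ positions above $i_0$. Then $R_{\tau+1}(i_0,d(\tau+1))$ is a union of $L$ double sets.

So for some $t\in\{\tau,\tau+1\}$ and all $i\ge i_0$, the set $R_t(i,c(t))$ is a union of $2L+1$ simple sets. Now
\[T_t\cup U_i=(T_t\cup U_{c(t)}\cup U_i)\setminus R_t(i,c(t)),\]
and $T_\tau\cup U_i$ arises from this by removing at most one element. The set in parentheses has complexity at most $\kappa$ even after this removal. Hence $T_\tau\cup U_i\in\mathcal S$.
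\end{proof}

\subsection{Bounding the price}

Let $z$ be a boundary of level $\tau$. For $0\le i\le c(\tau)$, let $\chi_i(z)\in\{0,1\}$ indicate if $z$ is a switch of $G_i$. By Observation~\ref{obs:side}, at most one of the points $z-1$ and $z$ flips in this range of steps. So for $\Sigma_\tau=(i_0,\ldots,i_m)$, the price of $z$ is the number of changes in $\chi_{i_0}(z),\ldots,\chi_{i_m}(z),0$.

Consider the maximal intervals $[e,e')$ of indices on which $\chi_i(z)=1$. Those with $e>0$ are the \emph{bars} of $z$. A bar is \emph{open} if it contains $c(\tau)$ and \emph{closed} otherwise. It is \emph{hit} if it contains an entry of $\Sigma_\tau$. Every change from $0$ to $1$ in the sequence above enters a different bar. Consequently,
\begin{equation}\label{eq:price}
\text{total price}\le k+2\cdot(\text{number of hit bars}).
\end{equation}

\begin{proposition}\label{prop:closed}
The expected number of closed bars that are hit is at most $4\eps k$.
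\end{proposition}
\begin{proof}
Let $[e,e')$ be a closed bar of a boundary $z$ of level $\tau$. The same point $y\in\{z-1,z\}$ flips at the steps $e$ and $e'$. So $z$ is irregular, and there are at most $k$ closed bars by Observation~\ref{obs:irregular}. Let $t<\tau$ be the active time with $e'=\iota(t)=\tp(t)+1$. Call the bar \emph{short} if $e>d(t)$ and \emph{long} otherwise.

\emph{Short bars.} The set $R_t(c(t),\tp(t))=F_{t-1}\setminus(T_t\cup U_{c(t)})$ has complexity at most $\kappa$ and size at most $\log k$, so it is simple. Hence $R_t(d(t),e')=R_t(d(t),\tp(t))$ is double. All entries of $S_t$ are at most $d(t)<e$, so every entry of $S_\tau$ in the bar was pushed after time $t$. Suppose that the bar contains two consecutive entries $i<i'$, where $i'$ was pushed at time $t'>t$. Then $R_{t'}(i,i'+1)\subseteq R_t(d(t),e')$ is double, contrary to the choice of $i'$. So the bar contains at most one entry of $S_\tau$ and is hit with probability at most $1/L$. Short bars thus contribute at most $\eps k$.

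\emph{Long bars.} Here $0<e<d(t)$. Write $d=d(t)$, $c=c(t)$ and $W=W_t$, and let $O$ be the $W$-block of $y$. Since $W\subseteq F_{t-1}\setminus T_t$, all points of $O$ flip at time $t$. Assume that $y=z$, so that they are first points of their $T_t$-blocks. The other case is symmetric, with zeros and ones exchanged.

If $x\in O$ also flips at a step less than $d$, then $x\cap W=(x\setminus U_{d-1})\cap U_c$ has complexity $O(1)$ by~(\ref{eq:flip}). If this held for at least a fraction $\eps$ of $O$, then $W$ would have complexity $O(\log(1/\eps))$ by Observation~\ref{obs:three}. As $|W|\le\log k$, it would be simple, contradicting~(\ref{eq:W}). So fewer than $\eps|O|$ long bars end with a flip of a point of $O$ at time $t$.

On the other hand, at least half of these $|O|$ flips belong to irregular boundaries. To see this, let $p>t$ be minimal with $\sigma(p)\in W$. If $\tau<p$, then every $x\in O$ has level $\tau$ and, like $z$, is a switch of $g_{t-1}$ but not of $g_t$. So it is irregular. If $\tau\ge p$, then the points $x\in O$ that contain $\sigma(p)$ have level $p$. They have a flip, but are not switches of $g_{p-1}$ because $\sigma(p)\in F_{t-1}$. So they are irregular.

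For each $t$, distinct blocks $O$ are disjoint. By Observation~\ref{obs:irregular}, their sizes, summed over all $t$, are at most $3k$. So there are at most $3\eps k$ long bars.
\end{proof}

Open bars may belong to regular boundaries, whose number is not bounded by Observation~\ref{obs:irregular}. This is where the candidates in the codes are needed.

\begin{proposition}\label{prop:open}
For every $\lambda$, at most $6\eps k$ open bars are hit.
\end{proposition}
\begin{proof}
Let $D$ be the set of boundaries that have an open bar containing $d(\tau)$, where $\tau$ is their level. It suffices to show $|D|\le6\eps k$. For $z\in D$ of level $\tau$, write $d=d(\tau)>0$, $c=c(\tau)$ and $W=W_\tau=\{j_1<\cdots<j_q\}$. The bar starts with a flip at a step less than $d$, so $\chi_i(z)=1$ for $d-1\le i\le c$.

For $0\le r\le q$, let $O_r(z)$ be the $\{j_1,\ldots,j_r\}$-block of $z$. Call $O_q(z)$ the \emph{orbit} of~$z$. It consists of boundaries of level $\tau$ that are switches of $G_c$. As $G_c$ has at most $k$ switches, $q\le\log k$. Any two of the sets $O_r(z)$ are nested or disjoint.

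\emph{The orbits have total size at most $3kh$.} If $\tau$ is not active, then the members of the orbit are switches of $G_c$ but not of $g_{\tau-1}$, so they are irregular. If $\tau$ is active, then $j:=j_q\in F_{\tau-1}\setminus T_\tau$, so $\theta(j)<\tau<\sigma^{-1}(j)$. The variable $j$ is added at a step $i\in[d,c]$ in the phase of a pair $t<t'$ with $t\le\theta(j)<t'$. Thus $G_i=g_{\theta(j)}$. This function does not depend on $W$, and $z$ is one of its switches. So the whole orbit consists of such switches. Observations~\ref{obs:irregular} and~\ref{obs:cross} bound the total size by $k/2+3k\log k\le3kh$.

Say that $z\in D$ \emph{survives} if
\begin{equation}\label{eq:survive}
|D\cap O_r(z)|>\eps\sum_{x\in O_r(z)}w(x)\qquad\text{for all }0\le r\le q.
\end{equation}
The maximal sets $O_r(z)$ that violate this inequality are disjoint. So by Observation~\ref{obs:weight}, at most $3\eps k$ members of $D$ do not survive. It will be shown that the survivors make up less than a fraction $\delta$ of every orbit. Then there are at most $3kh\delta=3\eps k$ of them, and the proposition follows.

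Suppose that some orbit $O$ has at least $\delta|O|$ survivors. A code generating $W$ is constructed, which contradicts~(\ref{eq:W}). By Observation~\ref{obs:side}, either no point $x-1$ with $x\in O$ flips at a step at most $c$, or no point $x\in O$ does. Assume the former. The latter case is symmetric and uses the points $x-1$, their complements and left shells. Let $\beta$ be the value of $G_c$ on $O$. Then $G_i(x-1)\ne\beta$ for all $x\in O$ and $i\le c$.

\emph{The sets of the code.} Let $\Lambda\supseteq D\cap O$ be the set of points of $O$ that flip at a step less than $d$. For $x\in\Lambda$, both $x\setminus U_{d-1}$ and $x\cap W=(x\setminus U_{d-1})\cap U_c$ have complexity $O(1)$. By Observation~\ref{obs:three}, there are survivors $z,z',z''\in O$ whose union misses at most $\frac32\log(1/\delta)$ elements of $W$. Let $r^*$ be maximal with $|\Lambda\cap O_{r^*}(z)|\ge\frac\eps8 2^{r^*}$. Since $z\in\Lambda$, one has $r^*\ge1$. Observation~\ref{obs:three}, applied to the sets $x\cap W\cap[j_{r^*}]$ for $x\in\Lambda\cap O_{r^*}(z)$, shows that $\{j_1,\ldots,j_{r^*}\}$ has complexity $O(\log(1/\eps))$. Therefore the sets
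\begin{gather*}
U:=U_{d-1},\qquad U':=U_c,\qquad Y:=z\setminus U,\\
K:=\{j_1,\ldots,j_{r^*}\}\cup((z\cup z'\cup z'')\cap W)
\end{gather*}
have complexity at most $\kappa$. Leave $\rho(r)$ undefined when $j_r\in K$. As $K\subseteq W$, the correct variable is generated in this case. It remains to show that every $j_r\notin K$ is among the $H$ smallest candidates. Note that then $r>r^*$ and $j_r\notin z$.

\emph{The variable $j_r$ is a candidate.} Fewer than $\frac\eps82^r$ points of $O_r(z)$ are in $\Lambda$. By~(\ref{eq:survive}), $O_r(z)$ has weight less than $2^r/8$, so fewer than $2^r/8$ of its points are switches of $f$. Every $x\in O_r(z)$ of neither kind has $\chi_{d-1}(x)=\chi_0(x)=0$, that is, $g_U(x)\ne\beta$. So this inequality holds for more than half of the $2^{r-1}$ points of $O_r(z)$ that contain $j_r$, as required.

\emph{There are few smaller candidates.} A candidate $u<j_r$ lies in $U_c\setminus U_{d-1}$ but not in $W$. So $u=\sigma(p)$ for some $p\le\tau$. Let $t_0$ be the last active time with $\iota(t_0)<d$. Then $g_U=g_{t_0}$ and $T_{t_0}\subseteq U$, so $p>t_0$. Let $t_1$ be the first active time with $\iota(t_1)>c$ if this time exists and is less than $\tau$, and let $t_1:=\tau$ otherwise. Since $z$ does not flip at the steps $d,\ldots,c$,
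\begin{equation}\label{eq:background}
g_t(z)=\beta\qquad\text{for }t_0\le t<t_1.
\end{equation}

Two kinds of candidates are set aside. First, at most $2+\log k\le h$ have $p\ge t_1-1$, because $p>t_1$ implies that $t_1$ is active and $u\in F_{t_1-1}\setminus T_{t_1}$. Second, at most $3h$ have $p+1<\theta(j_{r-1})$, because $I_{j_{r-1}}\le I_u\le k2^{p-1}$ gives $\theta(j_{r-1})\le p+3h$.

Let $u=\sigma(p)$ be one of the $\nu$ remaining candidates smaller than $j_r$. The function $g_{p+1}$ does not depend on $j_1,\ldots,j_{r-1}$. By~(\ref{eq:background}), $g_{p+1}(x)=\beta$ for all $x\in O_{r-1}(z)$. So $f$ takes the value $\beta$ on more than a quarter of the block $[x,x+2^{p+1})$, and hence somewhere in $[x+2^{p-1},x+2^{p+1})$. For more than half of these $x$, also $g_{t_0}(x+2^{p-1})\ne\beta$, so $f$ takes the other value somewhere in $[x+2^{p-1},x+2^p)$. For such $x$, the $p$th or the $(p+1)$th right shell contains a switch of $f$.

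Each shell of $x$ is used by at most two candidates. So the average of $\alpha^+$ over $O_{r-1}(z)$ is at least $\nu/4$, and the average weight is at least $\nu/4-1$. By~(\ref{eq:survive}), the average weight is less than $1/\eps$. Hence $\nu\le8/\eps$, and there are at most $4h+8/\eps<H$ candidates smaller than $j_r$. This completes the code.
\end{proof}

The pieces can now be put together.

\begin{theorem}\label{thm:main}
Let $f$ be a non-constant Boolean function in $n$ variables, given by value and dependence queries, and let $k$ be its minimum number of switches over all orders. For every $0<\eps_0\le1/2$, a switch-list of $f$ with at most $(1+\eps_0)k$ switches can be computed deterministically in time $(n+k)^{O(\eps_0^{-1}\log\eps_0^{-1})}$. The number $k$ need not be known, and the number of queries is polynomial in $n$ and $k$, independently of $\eps_0$.
\end{theorem}
\begin{proof}
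Apply Proposition~\ref{prop:first} and put $\eps:=\max(\eps_0/20,1/N)$. For each of the $N$ values of $\gamma$, list $\mathcal S$ and run the dynamic program. Take the order from the run with the least value. Its switches are found by descending through its non-constant blocks. The time bound follows from~(\ref{eq:size}) and $N=O(kn^3)$.

For the value of $\gamma$ fixed in the analysis, (\ref{eq:price}) and Propositions~\ref{prop:closed} and~\ref{prop:open} show that some $\lambda$ gives total price at most $(1+20\eps)k$. By Observation~\ref{obs:adm} and Proposition~\ref{prop:dp}, the computed order has at most this many switches. If $\eps=\eps_0/20$, this is the claim. If $\eps=1/N$, then $20\eps k<1$ and the order is optimal.
\end{proof}

\begin{corollary}
For every fixed $\eps>0$, a switch-list of $f$ with at most $(1+\eps)k$ switches can be computed in time polynomial in $n$, $k$ and the input size if $f$ is given
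\begin{enumerate}
\item as a switch-list, or as the disjunction or conjunction of two switch-lists with arbitrary orders;
\item in a language with polynomial-time evaluation, conditioning and equivalence testing, e.g.~as an OBDD or by all its prime implicants or prime implicates; or
\item by a CNF (resp.~DNF) from a class that is closed under partial assignments and has a polynomial-time satisfiability (resp.~tautology) test, e.g.~by a Horn formula or a $2$-CNF.
\end{enumerate}
\end{corollary}
\begin{proof}
Only dependence queries need an argument. In the first case, each switch-list partitions the points into polynomially many blocks on which its function is constant. Pairwise intersections give such a partition for $f$, and a query is answered by inspecting pairs of its blocks. In the second case, a query is an equivalence test between two restrictions of $f$; see~\cite{DarwicheM02} for the examples. In the third case, equivalence is tested clause by clause (resp.~term by term).
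\end{proof}

\section{Conclusion}

Switch-lists can be compiled almost optimally, in time polynomial in the optimal output, from every representation on which value and dependence queries are tractable. The same guarantee holds for interval representations, since a function with $s$ switches has $(s+f(\emptyset)+f(V))/2$ intervals of models in any order. Some restriction on the input is necessary unless $\mathrm P=\mathrm{NP}$, because such a compiler for arbitrary CNFs, run with a time limit, would decide satisfiability. However, a dependence query to a circuit is a single satisfiability test. So Theorem~\ref{thm:main} also compiles arbitrary circuits with a number of calls to a SAT solver that is polynomial in $n$ and $k$, and it never builds the intermediate conjunctions that can blow up by~\cite{Mengel22}.

The exponent of the running time is far too large for practical use. The two orders of Proposition~\ref{prop:first} are cheap to compute and already have a polynomial guarantee, so they are natural starting points for an implementation. On the theoretical side, the arguments here leave open whether a running time of the form $\varphi(\eps)\cdot(n+k)^{O(1)}$ is possible.

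\end{document}
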